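# A Short Proof of Clustering Consistency of Generalized Bayesian MAP Estimators for Diagnostic Classification Models

Claude

*Autonomous unpublished manuscript*

## Abstract

This study gives a short, self-contained proof of the clustering consistency theorem of Yamaguchi, Liu, and Xu (2024, *Psychometrika*) for generalized Bayesian maximum a posteriori estimators of attribute mastery patterns. The setting is theirs: a known Q-matrix, a fixed number of attributes, five regularity conditions, and restrictions on the parameter space and attribute labels that are no stronger than those imposed in their proof. The argument consists of a Taylor expansion, the Cauchy–Schwarz inequality, one variance computation, and a rounding step. It uses no profile loss, no exponential inequality, and no union bound over assignments, and it removes the logarithmic factor from the original rate. Under the same conditions, a brief additional use of Hoeffding's inequality gives a faster rate.

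Keywords: diagnostic classification models, clustering consistency, loss function-based method, generalized Bayesian method

## 1. Introduction

A diagnostic test is meant to tell which skills each examinee has acquired. Diagnostic classification models (DCMs; Rupp et al., 2010) record these skills in a binary vector called the attribute mastery pattern. A basic requirement for an estimation method is that the proportion of wrongly estimated patterns should vanish as the sample and the test grow. This property is called clustering consistency.

Consistency has been studied for several estimators. Wang and Douglas (2015) treated nonparametric classification. Chiu and Köhn (2019) and Ma et al. (2023) treated more flexible methods, given a consistent initial classification or calibration data. Without such input, Gu and Xu (2023) proved consistency of the joint maximum likelihood estimator, using the profile likelihood technique of Choi et al. (2012), and Cui et al. (2025) proved it for the squared loss without priors. Gu et al. (2026) obtained exact recovery for a spectral estimator in additive models.

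Yamaguchi et al. (2024), hereafter YLX, combined the loss functions of Ma et al. (2023) with the generalized Bayesian method of Bissiri et al. (2016). Their main theorem bounds the clustering error of the maximum a posteriori (MAP) estimator for a general loss and general priors.

Their proof, the only one we know at this level of generality, requires five lemmas and a proposition. Its length has three sources. First, the item parameters are profiled out, so the penalized estimates must be compared with class means, and the class means with their expectations. Second, uniform convergence of the profile loss is obtained by counting the possible class means and applying exponential inequalities with a union bound over all assignments. Third, the passage to attribute patterns divides the single-attribute items into three random sets, two of which must be shown to be small.

The present proof dispenses with all three. We expand the loss at the true response probabilities, so no formula for the fitted item parameters is needed. The noise then enters through one matrix that does not depend on the estimate, and a variance computation controls it. Finally, rounding the fitted probabilities gives an inequality that holds for every single-attribute item, with no exceptional set.

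These tools have precedents. Comparing an estimate with the truth through a quadratic expansion is standard. Chen et al. (2020) and Chen and Li (2022) combine it with low rank in latent factor models, the latter using spectral norm bounds for random matrices, which we do not need. Controlling all groupings at once by the Cauchy–Schwarz inequality and second moments of cross-products is the device of Bonhomme and Manresa (2015) for least squares in panel data; see also Bai and Ng (2002). We apply it to the derivative of a general loss. Rounding to the nearest true center is familiar from the analysis of $k$-means (e.g., Lei & Rinaldo, 2015), and the use of single-attribute items and two-by-two tables of counts follows YLX. Our contribution is to reduce their theorem to these elementary steps.

The second section describes the model and the estimator. The third section states the conditions and the theorems, and the fourth discusses their scope. Complete proofs are in the Appendix.

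## 2. Model Setup and Previous Estimation Method

### 2.1. *Model Setup of DCMs*

There are $I$ individuals, $J$ items, and $K$ attributes. The number $K$ is fixed, and $L=2^K$. The true patterns $\mathcal A^0=\{\boldsymbol\alpha_i^0\}_{i=1}^I$ are drawn independently from a fixed distribution $\boldsymbol\pi^0$ on $\{0,1\}^K$. Given $\mathcal A^0$, the responses $X_{ij}$ are independent Bernoulli variables with means

$$P_{ij}=\theta^0_{j,\boldsymbol\alpha_i^0}.$$

Throughout, $\mathbb E$ denotes expectation given $\mathcal A^0$, and $\mathcal I\{\cdot\}$ is the indicator function.

The known Q-matrix has rows $\boldsymbol q_j\in\{0,1\}^K$. Both the true and the fitted item parameters satisfy

$$\boldsymbol\alpha\circ\boldsymbol q_j=\boldsymbol\alpha'\circ\boldsymbol q_j\quad\Longrightarrow\quad\theta_{j,\boldsymbol\alpha}=\theta_{j,\boldsymbol\alpha'},\tag{1}$$

where $\circ$ is the element-wise product. We call $j$ a single-attribute item if $\boldsymbol q_j$ is a unit vector $\boldsymbol e_k$. For such an item, $\theta_{j,\boldsymbol\alpha}$ depends only on $\alpha_k$.

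### 2.2. *Loss Function-Based MAP Estimation*

The estimator $(\hat{\mathcal A},\hat\Theta,\hat{\boldsymbol\pi})$ of YLX (their Equation 31) minimizes

$$\mathcal L(\mathcal A,\Theta,\boldsymbol\pi\mid X)=\sum_{i=1}^I\sum_{j=1}^J\ell(X_{ij},\theta_{j,\boldsymbol\alpha_i})+R(\mathcal A,\Theta,\boldsymbol\pi),\tag{2}$$

where

$$R(\mathcal A,\Theta,\boldsymbol\pi)=\sum_{i}h(\pi_{\boldsymbol\alpha_i})+\sum_{j,\boldsymbol\alpha}\log f_{j,\boldsymbol\alpha}(\theta_{j,\boldsymbol\alpha})+\sum_{\boldsymbol\alpha}\log g_{\boldsymbol\alpha}(\pi_{\boldsymbol\alpha}).\tag{3}$$

Here $\ell$ is an element-wise loss, $h$ is a penalty such as $-\log\pi$, and $f_{j,\boldsymbol\alpha}$ and $g_{\boldsymbol\alpha}$ are prior densities. These functions do not change with $(I,J)$. Their values at the boundary, where allowed, are understood as limits. As in YLX, a finite minimum is taken to be attained.

We keep the sign of the log priors as printed in YLX. Only bounds on $R$ are used below, so the usual negative sign is covered equally.

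## 3. Mathematical Properties: Consistency of the MAP Estimators

We first restate the five conditions of YLX. Primes on $\ell$ denote derivatives in its second argument.

**Assumption 1.** *There are constants $\delta_1,\delta_2>0$ such that all $\theta^0_{j,\boldsymbol\alpha}$ lie in $[\delta_2,1-\delta_2]$, and $(\theta^0_{j,\boldsymbol\alpha}-\theta^0_{j,\boldsymbol\alpha'})^2\ge\delta_1$ whenever $\boldsymbol\alpha\circ\boldsymbol q_j\ne\boldsymbol\alpha'\circ\boldsymbol q_j$.*

**Assumption 2.** *Every $\pi^0_{\boldsymbol\alpha}$ is positive. For some $\delta_J>0$ and every $k$, at least $J\delta_J$ items have $\boldsymbol q_j=\boldsymbol e_k$.*

These two conditions describe the signal. The proportion $\delta_J$ may tend to zero.

**Assumption 3.** *For $x\in\{0,1\}$, the function $\ell(x,\cdot)$ has two continuous derivatives on $(0,1)$. On compact subsets, $b_L\le\ell''\le b_U$ for positive constants that may depend on the subset. For given patterns, the class means minimize (2).*

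**Assumption 4.** *For some $\eta\ge2$ and $c_0>0$, and all $i$, $j$, and $\theta$,*

$$\mathbb E[\ell(X_{ij},\theta)]-\mathbb E[\ell(X_{ij},P_{ij})]\ge c_0|\theta-P_{ij}|^\eta.$$

The leading examples are the squared and cross-entropy losses. Our proof uses neither $b_U$ nor the clause on class means. From Assumption 4, it uses only that $P_{ij}$ minimizes the expected loss.

**Assumption 5.** *The function $h$ is continuous and nonincreasing on $(0,1]$. On a compact parameter space in $(0,1)$ containing the true values, all $f_{j,\boldsymbol\alpha}$ and $g_{\boldsymbol\alpha}$ lie between two positive constants.*

YLX complete the definition of the estimator in their appendix, where they restrict the parameter space and fix the attribute labels. We state both conventions here, in forms that include theirs.

**Convention 1 (Parameter space).** *The loss (2) is minimized over a set $\mathcal F$ of triples satisfying (1). This set contains the true triple with probability tending to one, and $R\ge-C_0(I+J)$ on $\mathcal F$ for a constant $C_0$ and all large $I,J$.*

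The bound on $R$ is automatic on the compact space of Assumption 5, because each of the $I+LJ+L$ terms in (3) is bounded below there. If the prior terms are bounded below everywhere, as with flat priors, it holds without compactness, because $h\ge h(1)$. The remark at the end of the Appendix verifies the convention for the particular set used by YLX, even when $\boldsymbol\pi$ is left unrestricted.

To *relabel* attribute $k$ is to exchange 0 and 1 in coordinate $k$, both in all estimated patterns and in the indices of $\hat\Theta$ and $\hat{\boldsymbol\pi}$. This preserves (1) and the fitted probabilities $\hat\theta_{j,\hat{\boldsymbol\alpha}_i}$. With flat priors it also preserves (2), so a consistency theorem must fix the labels. Let

$$n^k_{uv}=\#\{i:\alpha^0_{ik}=u,\ \hat\alpha_{ik}=v\},\qquad u,v\in\{0,1\}.$$

**Convention 2 (Labels).** *Either through a constraint in $\mathcal F$ or after relabeling, one of the following holds:*

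*(a) $n^k_{00}n^k_{11}\ge n^k_{01}n^k_{10}$ for every $k$;*

*(b) $\theta^0_{j,\boldsymbol e_k}>\theta^0_{j,\boldsymbol 0}$ and $\hat\theta_{j,\boldsymbol e_k}\ge\hat\theta_{j,\boldsymbol 0}$ whenever $\boldsymbol q_j=\boldsymbol e_k$.*

YLX impose (a) with strict inequality (their Equation A.17). Any estimate can be made to satisfy (a), because relabeling attribute $k$ exchanges the two sides. Option (b) is the usual monotonicity constraint (e.g., Cui et al., 2025), which can be enforced without knowing the true patterns.

**Theorem 1 (Clustering Consistency).** *Under Assumptions 1 to 5 and Conventions 1 and 2, as $I,J\to\infty$,*

$$\frac1I\sum_{i=1}^I\mathcal I\{\hat{\boldsymbol\alpha}_i\ne\boldsymbol\alpha_i^0\}=O_p\left(\frac1{\delta_J}\left(\frac1{\sqrt J}+\frac1I\right)\right).\tag{4}$$

*In particular, if $\sqrt J=O(I^{1-c})$ for some $c\in(0,1)$, then for every $\tilde\epsilon>0$,*

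$$\frac1I\sum_{i=1}^I\mathcal I\{\hat{\boldsymbol\alpha}_i\ne\boldsymbol\alpha_i^0\}=o_p\left(\frac{(\log J)^{\tilde\epsilon/\eta}}{\delta_J\,J^{1/\eta}}\right).\tag{5}$$

Statement (5) is Theorem 1 of YLX. Statement (4) is stronger and needs no relation between $I$ and $J$.

The next result is not needed for Theorem 1. It follows by replacing the variance computation with Hoeffding's inequality.

**Theorem 2 (Faster Rate).** *Under Assumptions 1 to 5 and Conventions 1 and 2, as $I,J\to\infty$,*

$$\frac1I\sum_{i=1}^I\mathcal I\{\hat{\boldsymbol\alpha}_i\ne\boldsymbol\alpha_i^0\}=O_p\left(\frac1{\delta_J}\left(\frac1J+\frac1I\right)\right).\tag{6}$$

Under these conditions and $J=O(I)$, consistency therefore holds as soon as the number of single-attribute items for each attribute tends to infinity, however slowly.

## 4. Discussions and Future Directions

The proof shows that the rate of YLX depends only on second moments. The inner product of two independent noise vectors of length $J$ is of order $\sqrt J$, and this produces the term $1/\sqrt J$ in (4). The penalty and priors contribute at most a constant multiple of $I+J$ to the comparison with the truth, so their effect on individual item parameters never has to be examined.

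Optimality is used only once, to compare the loss of the estimate with that of the true triple. Theorem 1 thus also holds for any estimate in $\mathcal F$ that obeys Convention 2 and whose loss exceeds that of the true triple by at most $O_p(I\sqrt J)$. We do not show that any particular algorithm achieves this.

Our results concern the patterns estimated by minimizing (2). We have not revisited the separate theorem of YLX on item parameters, and we do not claim that (6) is optimal. Posterior means and attribute patterns of zero probability, both raised by YLX, remain topics for further work.

## Appendix: Proofs of Theorems 1 and 2

### Preparation for the Proofs

Define two $I\times J$ matrices, the fitting error $D$ and the noise $W$, by

$$D_{ij}=\hat\theta_{j,\hat{\boldsymbol\alpha}_i}-P_{ij},\qquad W_{ij}=\ell'(X_{ij},P_{ij}).$$

Write $W_i$ for the $i$-th row of $W$. Inner products and norms are Euclidean, with matrices treated as vectors.

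Given $\mathcal A^0$, the $W_{ij}$ are independent. They satisfy $|W_{ij}|\le B$ for a constant $B>0$, because $\ell'(x,\cdot)$ is continuous on $[\delta_2,1-\delta_2]$. They also have mean zero: by Assumption 4, the function $P_{ij}\ell(1,\theta)+(1-P_{ij})\ell(0,\theta)$ has an interior minimum at $\theta=P_{ij}$, and its derivative there is $\mathbb E W_{ij}$.

Put $\rho=\min_{\boldsymbol\alpha}\pi^0_{\boldsymbol\alpha}/2$. Let $\mathcal E$ be the event that the true triple lies in $\mathcal F$ and that every attribute has at least $\rho I$ true masters and at least $\rho I$ true non-masters. Convention 1 and the law of large numbers give $P(\mathcal E)\to1$.

The first half of the proof bounds $\|D\|^2$ from above, and the second half bounds it from below. Relabeling does not change $D$, so the first half applies to the minimizer before any relabeling, and the second half after it.

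### First Half of the Proof of Theorem 1

**Step 1 (Taylor expansion).** Take $b_L$ for the interval $[\delta_2/2,1-\delta_2/2]$, and put $b=3b_L/8$. For $p\in[\delta_2,1-\delta_2]$ and $t\in(0,1)$,

$$
\begin{aligned}
\ell(x,t)-\ell(x,p)-\ell'(x,p)(t-p)&=(t-p)^2\int_0^1(1-s)\,\ell''\big(x,p+s(t-p)\big)\,ds\\
&\ge b(t-p)^2.
\end{aligned}\tag{A.1}
$$

Indeed, $\ell''\ge0$ throughout, and $p+s(t-p)\in[\delta_2/2,1-\delta_2/2]$ for $s\le1/2$. The lower bound extends to $t\in\{0,1\}$ by taking limits. (If Assumption 3 is granted only on one interval containing all true and feasible values, use the $b_L$ of that interval.)

On $\mathcal E$, the loss (2) at the estimate is at most its value at the true triple. By Assumption 5, $R=O(I+J)$ at the true triple, and by Convention 1, $R\ge-C_0(I+J)$ at the estimate. Summing (A.1) with $x=X_{ij}$, $p=P_{ij}$, and $t=\hat\theta_{j,\hat{\boldsymbol\alpha}_i}$ therefore gives, for a constant $C_1$,

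$$b\|D\|^2+\langle W,D\rangle\le C_1(I+J)\qquad\text{on }\mathcal E.\tag{A.2}$$

**Step 2 (Grouping).** Let

$$\Lambda=\max_{\emptyset\ne S\subseteq\{1,\dots,I\}}\frac1{|S|}\Big\|\sum_{i\in S}W_i\Big\|^2.$$

Group the individuals by the pair $(\boldsymbol\alpha_i^0,\hat{\boldsymbol\alpha}_i)$. There are at most $L^2$ nonempty groups, and within a group $S$ all rows of $D$ equal one vector $d_S$. Since $\|D\|^2=\sum_S|S|\,\|d_S\|^2$, the Cauchy–Schwarz inequality gives

$$|\langle W,D\rangle|\le\sum_S\Big\|\sum_{i\in S}W_i\Big\|\,\|d_S\|\le\sqrt\Lambda\sum_S\sqrt{|S|}\,\|d_S\|\le L\sqrt\Lambda\,\|D\|.$$

The right side is at most $b\|D\|^2/2+L^2\Lambda/(2b)$. Hence (A.2) yields

$$\|D\|^2\le\frac{L^2}{b^2}\Lambda+\frac{2C_1}{b}(I+J)\qquad\text{on }\mathcal E.\tag{A.3}$$

**Step 3 (Variance computation).** Let $V=\big(\sum_{i\ne i'}\langle W_i,W_{i'}\rangle^2\big)^{1/2}$. A set $S$ contains fewer than $|S|^2$ ordered pairs of distinct individuals, so the Cauchy–Schwarz inequality gives

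$$\Big\|\sum_{i\in S}W_i\Big\|^2=\sum_{i\in S}\|W_i\|^2+\sum_{\substack{i,i'\in S\\ i\ne i'}}\langle W_i,W_{i'}\rangle\le|S|\,(B^2J+V).$$

Thus $\Lambda\le B^2J+V$. For $i\ne i'$, the $J$ products $W_{ij}W_{i'j}$ are independent, have mean zero, and are bounded by $B^2$ in absolute value. Therefore $\mathbb E\langle W_i,W_{i'}\rangle^2\le B^4J$, and $\mathbb E V^2\le B^4I^2J$ for every $\mathcal A^0$. By Markov's inequality,

$$\Lambda=O_p\big(J+I\sqrt J\big).\tag{A.4}$$

### Second Half of the Proof of Theorem 1

**Step 4 (Rounding).** Work on $\mathcal E$. Fix an attribute $k$, and let $m_k=\#\{i:\hat\alpha_{ik}\ne\alpha^0_{ik}\}$. Consider any item $j$ with $\boldsymbol q_j=\boldsymbol e_k$. By (1) and Assumption 1, there are numbers $p_0,p_1,t_0,t_1$ such that, for all $i$,

$$P_{ij}=p_{\alpha^0_{ik}},\qquad\hat\theta_{j,\hat{\boldsymbol\alpha}_i}=t_{\hat\alpha_{ik}},\qquad(p_1-p_0)^2\ge\delta_1.$$

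For $v\in\{0,1\}$, let $\sigma(v)$ be the index of whichever of $p_0,p_1$ is nearer to $t_v$, with $\sigma(v)=1$ in a tie. If $\alpha^0_{ik}\ne\sigma(\hat\alpha_{ik})$, then $|D_{ij}|\ge|p_1-p_0|/2$, so $D_{ij}^2\ge\delta_1/4$. Let $N$ be the number of such individuals. There are three cases.

- If $\sigma$ is the identity, then $N=m_k$.
- If $\sigma$ is constant, then $N$ counts all true masters or all true non-masters, so $N\ge\rho I$.
- If $\sigma$ exchanges 0 and 1, then $N=n^k_{00}+n^k_{11}$. Convention 2(b) excludes this case, because rounding preserves order. Convention 2(a) forces $n^k_{00}\ge n^k_{10}$ or $n^k_{11}\ge n^k_{01}$. Then $N$ is at least the number $n^k_{10}+n^k_{11}$ of true masters or the number $n^k_{00}+n^k_{01}$ of true non-masters, so $N\ge\rho I$.

Since $m_k\le I$ and $\rho\le1$, every case gives $N\ge\rho m_k$. Thus $\sum_iD_{ij}^2\ge\rho\delta_1m_k/4$.

Each attribute has at least $J\delta_J$ such items, and different attributes have different items. Summing over them gives

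$$\|D\|^2\ge\frac{\rho\delta_1}{4}J\delta_J\sum_{k=1}^Km_k\ge\frac{\rho\delta_1}{4}J\delta_J\sum_{i=1}^I\mathcal I\{\hat{\boldsymbol\alpha}_i\ne\boldsymbol\alpha^0_i\}.$$

Together with (A.3), this shows that for a constant $C_2$,

$$\frac1I\sum_{i=1}^I\mathcal I\{\hat{\boldsymbol\alpha}_i\ne\boldsymbol\alpha^0_i\}\le C_2\,\frac{\Lambda+I+J}{IJ\delta_J}\qquad\text{on }\mathcal E.\tag{A.5}$$

Now (4) follows from (A.4) and $P(\mathcal E)\to1$.

If $\sqrt J=O(I^{1-c})$, then $1/I=O(J^{-1/2})$, so the error rate is $O_p(\delta_J^{-1}J^{-1/2})$. Since $J^{-1/2}\le J^{-1/\eta}$ and $(\log J)^{\tilde\epsilon/\eta}\to\infty$, (5) follows. ■

### Proof of Theorem 2

By (A.5), it suffices to show that $\Lambda=O_p(I+J)$. The argument is of the kind used for block models by Gao et al. (2015).

Hoeffding's (1963) inequality states that a sum $Y$ of $n$ independent mean-zero variables with values in $[-B,B]$ satisfies $P(|Y|\ge y)\le2\exp\{-y^2/(2nB^2)\}$ for $y>0$. Condition on $\mathcal A^0$, and for a fixed nonempty set $S$ put

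$$Z_{Sj}=\frac1{4B^2|S|}\Big(\sum_{i\in S}W_{ij}\Big)^2.$$

Then $P(Z_{Sj}>t)\le2e^{-2t}$, so

$$\mathbb E e^{Z_{Sj}}=1+\int_0^\infty e^tP(Z_{Sj}>t)\,dt\le3.$$

The variables $Z_{S1},\dots,Z_{SJ}$ are independent. Hence

$$\mathbb E\exp\Big(\frac{\Lambda}{4B^2}\Big)\le\sum_{S\ne\emptyset}\prod_{j=1}^J\mathbb E e^{Z_{Sj}}\le2^I3^J.$$

Jensen's inequality gives $\mathbb E\Lambda\le4B^2(I\log2+J\log3)$, and Markov's inequality completes the proof. ■

**Remark (The parameter space of YLX).** For small constants $\delta_3,\epsilon_2>0$, YLX confine the item parameters to $[\delta_3,1-\delta_3]$, where they apply Assumption 5. They also require every estimated class to have at least $\epsilon_2I$ members, and they impose the strict form of Convention 2(a). By the law of large numbers, the true triple meets these requirements with probability tending to one.

On this set, the terms $\log f_{j,\boldsymbol\alpha}$ in (3) sum to $O(J)$. If $\boldsymbol\pi$ also lies in the compact space of Assumption 5, Convention 1 is immediate.

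If $\boldsymbol\pi$ is unrestricted, fix a minimizer for any one sample, with class sizes $n^*_{\boldsymbol\alpha}$. Its optimality in $\boldsymbol\pi$ shows that $\sum_{\boldsymbol\alpha}\{n^*_{\boldsymbol\alpha}h(\pi_{\boldsymbol\alpha})+\log g_{\boldsymbol\alpha}(\pi_{\boldsymbol\alpha})\}$ has a finite minimum $c^*$ over $\boldsymbol\pi$. For large $I$, all feasible class sizes satisfy $n_{\boldsymbol\alpha}\ge\epsilon_2I\ge n^*_{\boldsymbol\alpha}$. Since $h\ge h(1)$,

$$\sum_{\boldsymbol\alpha}\{n_{\boldsymbol\alpha}h(\pi_{\boldsymbol\alpha})+\log g_{\boldsymbol\alpha}(\pi_{\boldsymbol\alpha})\}\ge c^*-I\,|h(1)|.$$

Convention 1 therefore holds in this case as well.
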